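# Cross Approximation of a Random Tensor Train: a Sharp Noise Threshold for Polynomial Cost

Claude

*Autonomous unpublished manuscript*

**Abstract**

A slightly perturbed product of Gaussian factors of low rank can be approximated from a few of its entries. We determine the cost of this *dual* approximation problem for tensors. The input is $A=T+E$, where $T$ is an $n\times\dots\times n$ tensor train of order $d$ and rank $r$, $\|E\|_F\le\epsilon\|T\|_F$, and $\epsilon$ is below an inverse polynomial in $d$, $n$, $r$, and $1/\delta$. We assume that the cores of $T$ are locally nondegenerate. For $n,r\ge2$ this holds with probability 0.99 after a Gaussian perturbation of constant size of any bounded cores. An adaptive cross algorithm then computes $X$ with $\|A-X\|_F\le(1+\delta)\|E\|_F$, with probability 0.95. If the indices are labelled at random, its cost is optimal up to polynomial factors in the cost and in the noise level.

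For Gaussian cores we find the exact exponent. Let $r\to\infty$, $d/(r\log(dnr))\to\infty$, and $\epsilon=\exp(-\beta d/(2r))$. If $\beta>1$, the cost is polynomial in $d$, $n$, and $r$. If $\beta<1$, it is necessary and sufficient to read $\exp((a+o(1))d/r)$ entries, where $a=(1-\sqrt\beta)^2$ for worst-case noise and $a=(1-\beta)^2/4$ for white noise. Under worst-case noise, a non-adaptive algorithm with an error of order $\epsilon$ needs $\exp((1-o(1))d/r)$ entries for every $\beta>0$.

**Key Words:** Low rank approximation, Tensor train, Cross-Approximation, Sub-linear cost, Random input, Query complexity

**2000 Math. Subject Classification:** 65F30, 15A69, 65Y20, 68Q25, 68W20

## 1 Introduction

**(1) The problem and background.** An algorithm that skips entries of its input can miss a single large entry. Thus low rank approximation (hereafter *LRA*) is impossible at sub-linear cost in the worst case. Nevertheless Cross-Approximation (*C–A*) algorithms skip almost all entries and work well in practice.

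Pan, Luan, Svadlenka, and Zhao [PLSZ19] address this gap by studying *dual LRA*, where the input is a perturbed product of Gaussian factors. They show that CUR approximation built on a fixed submatrix, which they call the *Primitive algorithm*, is accurate on such inputs. They name the unfolding matrices of tensors as a motivation and call for the same study of other computations.

Tensors are where sub-linear cost is needed most. A tensor of order $d$ has $n^d$ entries, and one cannot read even a single row of its middle unfolding. The TT-cross algorithms [OT10] read a number of entries polynomial in $d$, $n$, and the rank $r$. Can such a cost be justified for a random input? And does adaptive choice of the entries, which distinguishes C–A from the Primitive algorithm, really help?

**(2) Earlier work.** The error bounds for TT-cross in [S14], [O19], and [QLGTWZ22] assume that good index sets are given, and their factors have exponents logarithmic in $d$. Quasi-polynomial amplification of the noise also appears in the recent paper [SSE26]. Completion from uniformly random entries is proved in [CLX22] under incoherence and uses about $n^{d/2}$ entries. Learning of multiplicity automata [BBBKV00] has polynomial cost but requires exact data and counterexamples. We know of no earlier result that determines the cost of approximating a noisy random tensor train in the Frobenius norm.

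**(3) New progress.** Let $p_T(\epsilon)$ be the smallest fraction of the entries of $T$ outside of which the norm of $T$ is at most $\epsilon\|T\|_F$.

(a) For a *regular* train (Definition 2.1) and small $\epsilon$, we compute an approximation with error at most $(1+\delta)\|E\|_F$ at the cost $\mathrm{poly}/p_T(K\epsilon)$. Here $K$ is polynomial in the size of the train and in its condition parameter (Theorem 4.1).

(b) For every tensor with randomly labelled indices and a random sign, any nontrivial approximation under worst-case noise requires $0.4/p_T(\epsilon)$ entries (Theorem 5.1).

(c) For all $n,r\ge2$, trains with bounded, randomly perturbed cores are likely to be regular (Theorem 6.1). For these inputs, therefore, the only obstacle to fast approximation is that of finding *one* entry that stands above the noise.

(d) For Gaussian cores, large $r$, and $d\gg r\log(dnr)$, the cost undergoes a sharp transition at $\epsilon=e^{-d/(2r)}$ (Theorem 7.1). Below this level the cost is polynomial. Above it no algorithm has polynomial cost, even under white noise, and we compute the exponents.

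(e) In the same regime and under worst-case noise, non-adaptive algorithms need $e^{(1-o(1))d/r}$ entries on both sides of the transition in order to reach an error of order $\epsilon$. So adaptation gives an exponential gain on the natural tensor analogue of the inputs of [PLSZ19].

**(4) Limitations.** The noise level must be below an inverse polynomial, and the degrees of our polynomials are large. The factor $1+\delta$ holds for an output of rank $2r$ over groups of $O(\log r)$ modes. Rounding to rank $r$ over the original modes costs a factor of $O(\sqrt d)$. We analyze a new adaptive algorithm, not the volume maximizing sweeps used in practice.

**(5) Sources of the techniques.** Algorithm 3.1 is the TT-cross formula of [OT10] with the truncated nuclei of [PLSZ19] and with special index sets. Reconstruction of a train from short windows is known in quantum tomography [BGCP13]. Regularity is a quantitative relative of the injectivity of matrix product states [PVWC07]; see [JC24] for generic injectivity and [LP22] for Gaussian cores of large mode size. The dimension count in Section 6 is of the kind used for dimension expanders [R24].

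We use the inner product estimator of [T19] and leverage score sampling [DMM08], which was applied to trains in [BRMR24]. The log-normal law of a single entry of a random train is known [HN20], [LDT25]. Appendix A.2 uses the replica overlap argument for directed polymers [CSY03].

**(6) Organization of the paper.** Section 2 contains the background. In Sections 3 and 4 we describe and analyze the algorithms, and in Section 5 we prove lower bounds. We prove regularity of random trains in Section 6 and find the threshold in Section 7. Appendix A covers estimates for random matrices.

## 2 Some background for tensor trains

Hereafter $\|\cdot\|$ is the spectral or Euclidean norm, $\|\cdot\|_F$ is the Frobenius norm, and $c_+=\max\{c,0\}$. The symbols $C,C_0,C_1$ denote absolute constants. The *cost* counts the entries read and the flops; we assume exact arithmetic, SVD, and sampling. The noise $E$ may depend on $T$ but not on the random choices of an algorithm.

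A *core* is a finite family $H=(H(a))_a$ of real matrices of the same size, and $\|H\|_F^2:=\sum_a\|H(a)\|_F^2$. A *train of rank $r$* with $D$ cores is a tensor

$$T(a_1,\dots,a_D)=H_1(a_1)\cdots H_D(a_D), \tag{2.1}$$

where the $H_1(a)$ are $1\times r$, the $H_D(a)$ are $r\times1$, and all other factors are $r\times r$. Every index $a_k$ takes at most $N$ values. By *merging* consecutive modes into one we multiply their cores and obtain a shorter train of the same rank.

Inner products of trains are computed at polynomial cost [O11]. At polynomial cost one can also *sample from* a train $X\neq0$, that is, draw an index $z$ with probability $X(z)^2/\|X\|_F^2$ [FV12].

The *tangent space* of a train is the span of all trains obtained by replacing one of its cores with an arbitrary core. It has dimension at most $DNr^2$, and its elements are trains of rank $2r$ [HRS12]. It is unchanged by a *change of basis* $H_k(a)\mapsto B_{k-1}H_k(a)B_k^{-1}$, where $B_0=B_D=1$.

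**Definition 2.1.** [Regular trains.] The train (2.1) is *$\gamma$-regular* if all its cores are nonzero and

$$\sum_a\big(x^TH_k(a)y\big)^2\ge\gamma^2\|H_k\|_F^2$$

for all $k$ and all unit vectors $x,y$ of matching sizes. In particular $\gamma\le1$.

**Definition 2.2.** [Essential density.] The *density* of a set of indices is its size divided by the number of entries. For $T\ne0$ let $p_T(\epsilon)$ be the minimal density of a set $S$ such that $\sum_{z\notin S}T(z)^2\le\epsilon^2\|T\|_F^2$.

The function $p_T$ is non-increasing. It takes its least value on the tensors with one nonzero entry, which are the hard inputs of [PLSZ19, Appendix B].

**Lemma 2.1.** [Perturbation of the cores.] *Suppose that $\sum_a(x^TH_k(a)y)^2\ge\gamma^2$ for all $k$ and all unit $x,y$. Let $T'$ have the cores $H_k+\Delta_k$, where $\|\Delta_k\|_F\le\eta$ and $h:=D\eta/\gamma\le1$. Then $\|T'-T\|_F\le2h\|T\|_F$, and $T'$ lies within $h^2\|T\|_F$ of the tangent space of $T$.*

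*Proof.* Write $\mathcal E_H(\rho):=\sum_aH(a)^T\rho H(a)$. This map preserves the semidefinite order, and $\|T\|_F^2=\mathcal E_{H_D}\circ\dots\circ\mathcal E_{H_1}(1)$. For $\rho\succeq0$ we have

$$\mathcal E_{\Delta_k}(\rho)\preceq\eta^2\,\mathrm{tr}(\rho)\,I\preceq(\eta/\gamma)^2\,\mathcal E_{H_k}(\rho).$$

Expand $T'$ by multilinearity. A term with $j$ factors $\Delta_k$ has norm at most $(\eta/\gamma)^j\|T\|_F$, and the terms with $j\le1$ lie in the tangent space. It remains to recall that $e^h-1\le2h$ and $e^h-1-h\le h^2$. □

## 3 Anchored cross approximation and its error estimates

In this section and the next one, $A=T+E$ and $T$ is a $\gamma$-regular train with $D\ge3$ cores.

### 3.1 The algorithm

We fix one index $z$, called the *anchor*, and only read the entries that differ from it in at most three consecutive modes.

**Algorithm 3.1.** [Anchored cross.]

INPUT: *Access to $A$, the rank $r$, and an anchor $z=(z_1,\dots,z_D)$.*

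OUTPUT: *A train $C_z$ of rank $r$.*

COMPUTATIONS:

1. For $1\le k<D$ read the *generator*
$$W_k:=\big(A(z_1,\dots,z_{k-1},a,c,z_{k+2},\dots,z_D)\big)_{a,c}$$
and compute its $r$-top SVD $U_k\Sigma_kV_k^T$.

2. For $1<k<D$ and every $b$ read the matrix
$$F_k(b):=\big(A(z_1,\dots,z_{k-2},a,b,c,z_{k+2},\dots,z_D)\big)_{a,c}.$$
Let $F_1(b)$ be the $b$th row of $W_1$ and let $F_D(b)$ be the $b$th column of $W_{D-1}$.

3. Output the cores $U_{k-1}^TF_k(b)V_k\Sigma_k^+$ for $k=1,\dots,D$, where $U_0=V_D=\Sigma_D=1$.

The algorithm reads at most $DN^3$ entries.

### 3.2 The errors of an anchored cross

Define the *local noise* $\nu(z)$ by

$$\nu(z)^2:=\sum_{k=2}^{D-1}\sum_{a,b,c}E(z_1,\dots,z_{k-2},a,b,c,z_{k+2},\dots,z_D)^2.$$

Call an anchor *$h$-good* if $T(z)\neq0$ and $16D\,\nu(z)\le h\gamma^5|T(z)|$. Write

$$K_0:=16(DN)^{3/2}\gamma^{-5}.$$

**Lemma 3.1.** *For $h>0$ the restriction of $T$ to the anchors that are not $h$-good has norm at most $K_0\|E\|_F/h$.*

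*Proof.* At these anchors $|T(z)|\le16D\nu(z)/(h\gamma^5)$, and $\sum_z\nu(z)^2\le DN^3\|E\|_F^2$. □

**Theorem 3.1.** *If $z$ is $h$-good and $0\le h\le1/2$, then $\|C_z-T\|_F\le2h\|T\|_F$, and $T$ lies within $8h^2\|T\|_F$ of the tangent space of $C_z$.*

*Proof.* The algorithm commutes with scaling of $A$, and so we let $\|H_k\|_F=1$ for all $k$. Write $\theta:=h\gamma^5/(16D)$, so that $\nu(z)\le\theta|T(z)|$.

Let $x_k$ be the product of the factors $H_j(z_j)$ with $j<k$, and let $y_k$ be the product of those with $j>k$. For $k<D$ let $X_k$ have the rows $x_kH_k(a)$. For $k>1$ let $Y_k$ have the columns $H_k(c)y_k$. Put $\alpha_k:=\|x_k\|$, $\omega_k:=\|y_k\|$, and $X_0=Y_{D+1}=\alpha_0=\omega_{D+1}=1$.

By regularity the $r$ singular values of $X_k$ lie in $[\gamma\alpha_k,\alpha_k]$, and those of $Y_k$ lie in $[\gamma\omega_k,\omega_k]$. All factors have norms at most 1, and therefore

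$$0<|T(z)|\le\alpha_j\omega_l\quad\text{for }j<l. \tag{3.1}$$

The generator $W_k$ differs from $X_kY_{k+1}$ by a matrix of norm at most $\nu(z)\le\theta\alpha_k\omega_{k+1}$. Hence $\sigma_r(W_k)\ge(\gamma^2-\theta)\alpha_k\omega_{k+1}$. Define the $r\times r$ matrices $\tilde X_k:=U_k^TX_k$ and $\tilde Y_{k+1}:=Y_{k+1}V_k$. Since $\Sigma_k=U_k^TW_kV_k$, we obtain

$$\sigma_r(\tilde X_k\tilde Y_{k+1})\ge(\gamma^2-2\theta)\alpha_k\omega_{k+1}\ge\tfrac12\gamma^2\alpha_k\omega_{k+1}.$$

Consequently

$$\|\tilde X_k^{-1}\|\le\frac{2}{\gamma^2\alpha_k},\qquad\|\tilde Y_{k+1}^{-1}\|\le\frac2{\gamma^2\omega_{k+1}}.$$

These bounds also hold for $\tilde X_0:=1$ and $\tilde Y_{D+1}:=1$.

The noise-free part of $F_k(b)$ is $X_{k-1}H_k(b)Y_{k+1}$. So we can write

$$\Sigma_k=\tilde X_k(I+Z_k)\tilde Y_{k+1},\qquad U_{k-1}^TF_k(b)V_k=\tilde X_{k-1}\big(H_k(b)+\Delta_k(b)\big)\tilde Y_{k+1},$$

with $Z_D=0$ and $\tilde X_D=1$. By (3.1), both $\|Z_k\|$ and $\|\Delta_k\|_F$ are at most $4\theta/\gamma^4\le1/2$. Thus the output cores are obtained by a change of basis from the cores

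$$\hat H_k(b):=\big(H_k(b)+\Delta_k(b)\big)(I+Z_k)^{-1}.$$

We have $\hat H_k-H_k=(\Delta_k-H_kZ_k)(I+Z_k)^{-1}$, and so $\|\hat H_k-H_k\|_F\le16\theta/\gamma^4=h\gamma/D$. Lemma 2.1 gives the first claim.

The cores $\hat H_k$ satisfy the hypothesis of that lemma with $\gamma/2$ in place of $\gamma$. Apply it with the roles of $T$ and $C_z$ interchanged. The distance from $T$ to the tangent space of $C_z$ is then at most $(2h)^2\|C_z\|_F\le8h^2\|T\|_F$. □

## 4 An adaptive algorithm

A random anchor may be much smaller than the entries that carry the norm of $T$, and then the cross amplifies the noise. Even a crude cross, however, shows where the large entries lie. We use it to move the anchor there.

**Algorithm 4.1.** [Adaptive anchored cross.]

INPUT: *Access to $A$, integers $r$ and $Q$, and a tolerance $\delta\in(0,1]$.*

OUTPUT: *A train $X$ of rank $2r$.*

COMPUTATIONS:

1. Apply Algorithm 3.1 at $Q$ independent uniformly random anchors. Discard the zero outputs and scale the others to norm 1. Call them *candidates*. If there are none, output 0.

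2. Let $\tau:=10^{-4}$. For every candidate $Y$ estimate $\langle A,Y\rangle$ by the median of $\lceil C\log(2Q)\rceil$ averages, each of $4/\tau^2$ values $A(z)/Y(z)$ with $z$ sampled from $Y$. Let $Y_*$ have the largest estimate.

3. Sample an anchor from $Y_*$ and apply Algorithm 3.1 at it. Compute an orthonormal basis $B_1,\dots,B_s$ of the tangent space $\mathcal T$ of the output.

4. Draw $m=\lceil10^4s^2/\delta\rceil$ indices with the probabilities $\pi(z)=\frac1s\sum_jB_j(z)^2$. Output $X\in\mathcal T$ that minimizes the sum of $(A(z)-X(z))^2/\pi(z)$ over these indices.

**Theorem 4.1.** *Let $T$ be $\gamma$-regular with $D\ge3$ cores, let $K:=10^5K_0$, and let $\|E\|_F\le\epsilon\|T\|_F$ with $\epsilon\le\delta/K^2$. Then the density $q$ of the $10^{-5}$-good anchors is at least $p_T(K\epsilon)$. If $Q\ge5/q$, then with probability at least $0.95$*

$$\|A-X\|_F\le(1+\delta)\|E\|_F.$$

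*The cost is at most $Q\log(2Q)$ times a polynomial in $D$, $N$, and $1/\delta$.*

*Proof.* The bound on $q$ follows from Lemma 3.1. The cost bound follows from Section 2, because regularity implies $r\le N$. Let $\|T\|_F=1$, and notice that $\epsilon\le\tau$.

*Stage 1.* With probability at least $1-e^{-5}$ one of the anchors is $10^{-5}$-good. By Theorem 3.1 its candidate $Y$ satisfies $\|Y-T\|_F\le\tau$. Hence $\langle A,Y\rangle\ge1-2\tau$.

*Stage 2.* The variable $A(z)/Y(z)$ has mean $\langle A,Y\rangle$ and second moment at most $\|A\|_F^2$. By the inequalities of Chebyshev and Hoeffding, all estimates are accurate within $\tau\|A\|_F$ with probability 0.99. Then $\langle A,Y_*\rangle\ge1-5\tau$. Hence $\langle T,Y_*\rangle\ge1-6\tau$ and $\|Y_*-T\|_F^2\le12\tau$.

*Stage 3.* Let $h:=10K_0\|E\|_F\le1/2$. On the anchors that are not $h$-good, $T$ has norm at most $0.1$ by Lemma 3.1. (If $E=0$, then $T$ vanishes there.) So the new anchor is $h$-good with probability at least $1-(0.1+\sqrt{12\tau})^2\ge0.98$. In that case Theorem 3.1 gives

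$$\mathrm{dist}(A,\mathcal T)\le\|E\|_F+800K_0^2\|E\|_F^2\le(1+\delta/3)\|E\|_F.$$

*Stage 4.* Let $e$ be the component of $A$ orthogonal to $\mathcal T$. Let $\Gamma$ and $v$ be the sample averages of $(B_i(z)B_j(z)/\pi(z))_{i,j}$ and of $(B_j(z)e(z)/\pi(z))_j$. Their means are $I$ and $0$, and

$$\mathbb E\|\Gamma-I\|_F^2\le s^2/m,\qquad\mathbb E\|v\|^2\le s\|e\|_F^2/m.$$

With probability 0.99 we thus have $\|\Gamma^{-1}\|\le2$ and $\|v\|^2\le\delta\|e\|_F^2/8$. Then

$$\|A-X\|_F^2=\|e\|_F^2+\|\Gamma^{-1}v\|^2\le(1+\delta/2)\|e\|_F^2.$$

Finally $(1+\delta/4)(1+\delta/3)\le1+\delta$, and the four failure probabilities sum to less than $0.05$. □

**Remark 4.1.** Suppose that (2.1) was obtained by merging the modes of a train of order $d$ and rank $r$. We have $\|X-T\|_F\le3\|E\|_F$. Rounding [O11] therefore turns $X$ into a train of rank $r$ over the original modes, within $3\sqrt{d-1}\,\|E\|_F$ of $X$. It reads no further entries.

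## 5 Hard inputs

A *relabelling* permutes the values of the index in each mode separately. It preserves regularity and the function $p_T$. In this section algorithms may be randomized and may use any number of flops. An algorithm is *non-adaptive* if the positions that it reads do not depend on the input.

**Theorem 5.1.** *Let $T$ be a random nonzero tensor whose law is invariant under relabellings and under $T\mapsto-T$. Let $0<\epsilon<1$ and $p>0$. Consider an algorithm that reads at most $Q$ entries and outputs $X$.*

*(i) There is a noise $E$, not depending on the algorithm, such that $\|E\|_F\le\epsilon\|T\|_F$ and, on the input $T+E$,*

$$\mathbb P\{\|X-T\|_F<\|T\|_F\}\le\tfrac12+Qp+\mathbb P\{p_T(\epsilon)>p\}.$$

*(ii) Let the algorithm be non-adaptive, let $\kappa\ge1$, and let $\eta:=4\kappa\epsilon\le1$. There is a noise $E'$ with $\|E'\|_F\le\epsilon\|T\|_F$ and the following property. The probabilities of recovering $T$ from $T$, and $(1+\eta)T$ from $(1+\eta)T+E'$, within the relative error $\kappa\epsilon$ have a sum of at most*

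$$1+Qp+\mathbb P\{p_T(1/(4\kappa))>p\}.$$

*Proof.* (i) Choose $S$ uniformly among the minimizers in Definition 2.2. Let $E=0$ on $S$ and $E=-T$ outside of $S$. Relabellings act transitively on the indices, and so

$$\mathbb P\{z\in S,\ p_T(\epsilon)\le p\}\le p\quad\text{for every fixed }z. \tag{5.1}$$

Fix the random choices of the algorithm. On the zero tensor it reads a fixed list of entries and outputs a fixed $X_0$. It does the same on $T+E$ unless the list meets $S$. The inequalities $\|X_0-T\|_F<\|T\|_F$ and $\|X_0+T\|_F<\|T\|_F$ exclude each other and are equally likely. Now apply (5.1) to the list.

(ii) Choose $S$ in the same way for the level $1/(4\kappa)$. Let $E'=0$ on $S$ and $E'=-\eta T$ outside of $S$. The two inputs agree outside of $S$. One output cannot serve for both, because $\kappa\epsilon(2+\eta)<\eta$. So success on both inputs requires reading an entry in $S$, and we apply (5.1) again. □

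In particular, take any fixed $T$, relabel it at random, and give it a random sign. Then success with probability 0.9 requires $0.4/p_T(\epsilon)$ entries. For a regular train this matches Theorem 4.1 up to a polynomial factor in the cost and the factor $K$ in the noise level.

## 6 Random tensor trains are regular

**Definition 6.1.** Let $n,r\ge2$ and $0<\sigma\le1$. A *$\sigma$-smoothed train* is a tensor

$$T(i_1,\dots,i_d)=e_1^TG_1(i_1)\cdots G_d(i_d)e_1,\qquad1\le i_k\le n.$$

Here the $G_k(i)$ are $r\times r$ matrices with independent normal entries of variance $\sigma^2/r$, and $\|\mathbb E\,G_k(i)\|\le1$. The train is *factor-Gaussian* if $\sigma=1$ and all means are zero.

Write $g:=1+n/8$ and $j:=\lceil\log r/\log g\rceil$. Since $g^4\ge n$, we have $n^j\le nr^4$. If $d<12j$, then the tensor has polynomially many entries, and we read it all. Otherwise we merge the modes into $D\ge3$ blocks, each of a length $\ell$ with $4j\le\ell<8j$. Then $N\le n^8r^{32}$.

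**Theorem 6.1.** *With probability at least $0.99$, a $\sigma$-smoothed train merged in this way is $\gamma$-regular with $1/\gamma\le(dnr)^{C(1+\log(1/\sigma))}$.*

We need a bound for *all* vectors $x,y$ in Definition 2.1, because the good anchors can be exponentially rare. We obtain it by showing that any two consecutive cores expand all subspaces of dimension at most $r/2$. For $n=2$ one core does not suffice. Put

$$\Lambda:=4(1000dn)^{1/r},\qquad\eta:=\Big(\frac{\sigma}{C_1\Lambda}\Big)^{128}(1000dr^2)^{-64/r}.$$

Let $\lambda_m(\rho)$ denote the $m$th largest eigenvalue of $\rho$.

**Lemma 6.1.** [Expansion.] *With probability at least $0.99$ we have $\|G_k(i)\|\le\Lambda$ for all $k$ and $i$, and the following holds. Let $G$ be any of the cores, let $G'$ be the next one, and let $\rho\succeq0$. Then*

*(i) $\lambda_1(\mathcal E_G(\rho))\ge\eta^2\lambda_1(\rho)$;*

*(ii) $\lambda_{m_2+1}(\mathcal E_{G'}\mathcal E_G(\rho))\ge\eta^4\lambda_{m_0}(\rho)$ for $1\le m_0\le r/2$ and $m_2:=\lfloor\min\{gm_0,r/2\}\rfloor$.*

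*The same holds for the transposed cores taken in the reverse order.*

*Proof.* The norm bound holds with probability 0.999 by Theorem A.1(i). Let $P_0,P_1,P_2$ denote orthogonal projections of ranks $m_0,m_1,m_2$, where $0\le m_1\le r$. Consider the conditions

$$\|P_0G(i)(I-P_1)\|\le\eta\quad\text{for all }i, \tag{6.1}$$

$$\|P_1G'(i)(I-P_2)\|\le\eta\quad\text{for all }i. \tag{6.2}$$

We will exclude two kinds of configurations:

- type I, where $m_1<m_0/2$ and (6.1) holds;
- type II, where $m_1\ge m_0/2$ and both conditions hold.

For each type let $u$ be the number of scalar constraints and let $w$ be the dimension of the set of projections involved. Let $\mu:=\max\{m_0,m_1\}$. We claim that

$$u\le2nr\mu,\qquad u-w\ge nr\mu/64. \tag{6.3}$$

*Type I.* Here $u=nm_0(r-m_1)$ and $w=m_0(r-m_0)+m_1(r-m_1)\le\frac32m_0(r-m_1)$. Since $m_1<r/4$, we obtain $u-w\ge3nrm_0/16$.

*Type II.* Here $u=n[m_0(r-m_1)+m_1(r-m_2)]$ and $w=\sum_{l=0}^2m_l(r-m_l)$. With $f:=m_1(r-2m_0)+m_0^2$ we have the identity

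$$u-w=f+(m_1-m_2)^2-r(m_2-m_0)+(n-2)\big[m_0(r-m_1)+m_1(r-m_2)\big].$$

Since $m_1\ge m_0/2$ and $r\ge2m_0$, we have $f\ge m_0r/2$. Also $f\ge m_1r/8$, as one sees by treating the cases $m_0\le r/4$ and $m_0>r/4$ separately. Next,

$$r(m_2-m_0)\le nm_0r/8\le f/2+(n-2)m_1r/4,$$

and the last bracket in the identity is at least $m_1r/2$. Therefore

$$u-w\ge f/2+(n-2)m_1r/4\ge nrm_1/32.$$

This proves (6.3), because $\mu\le2m_1$.

Now replace the projections by points of $(\eta/\Lambda)$-nets. Under the norm bound, conditions (6.1) and (6.2) persist with $3\eta$ in place of $\eta$. Apply Theorem A.1(ii), Lemma A.1, and (6.3). For fixed $G$, $m_0$, and $m_1$, the probability that the nets contain such a configuration is at most

$$\Big(\frac{C_0\Lambda}\eta\Big)^w\Big(\frac{5\eta}\sigma\Big)^ue^{nr\mu}\le\Big[\eta^{1/64}\Big(\frac{C_1\Lambda}\sigma\Big)^2\Big]^{nr\mu}\le(1000dr^2)^{-2},$$

where $C_1:=5\sqrt e\,C_0$. There are at most $2dr^2$ choices of the core, the direction, and the ranks. So with probability 0.99 the norm bound holds and no configuration exists.

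If (i) fails, then the projection $P_0$ onto a top eigenvector of $\rho$ and $P_1=0$ form a configuration of type I.

Suppose that (ii) fails. Write $\lambda:=\lambda_{m_0}(\rho)>0$, $\rho':=\mathcal E_G(\rho)$, and $\rho'':=\mathcal E_{G'}(\rho')$. Let $P_0$ and $P_2$ project onto the top $m_0$ eigenvectors of $\rho$ and the top $m_2$ eigenvectors of $\rho''$. Let $P_1$ be the spectral projection of $\rho'$ for the eigenvalues exceeding $\eta^2\lambda$. For unit vectors $y\in\ker P_1$ and $y'\in\ker P_2$ we have

$$\lambda\|P_0G(i)y\|^2\le y^T\rho'y\le\eta^2\lambda,\qquad\eta^2\lambda\|P_1G'(i)y'\|^2\le y'^T\rho''y'\le\eta^4\lambda.$$

So (6.1) and (6.2) hold, which is a contradiction. □

*Proof of Theorem 6.1.* Let $H$ be the product of the $\ell$ cores of a block, and let $x,y$ be unit vectors. Start from $xx^T$ at the left end of the block. Apply Lemma 6.1(i) $\ell-4j$ times and then Lemma 6.1(ii) $j$ times.

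Each application of (ii) takes a lower bound on $m$ eigenvalues to a lower bound on more than $\min\{gm,r/2\}$ eigenvalues; for $m>r/2$ use $m_0=\lfloor r/2\rfloor$. Since $g^j\ge r$, we arrive at a matrix $\rho$ with more than $r/2$ eigenvalues that are at least $\eta^{2\ell-4j}$.

Likewise start from $yy^T$ at the right end and pass the remaining $2j$ cores. We arrive at a matrix $\tilde\rho$ with more than $r/2$ eigenvalues that are at least $\eta^{4j}$. The two eigenspaces share a nonzero vector, and so

$$\sum_a\big(x^TH(a)y\big)^2=\mathrm{tr}(\rho\tilde\rho)\ge\eta^{2\ell}.$$

In the two end blocks take $x=e_1$ or $y=e_1$. Also $\|H\|_F^2\le rn^\ell\Lambda^{2\ell}$. Hence we can take $1/\gamma=\sqrt r\,(\sqrt n\,\Lambda/\eta)^{8j}$. The claimed bound follows because $n^j\le nr^4$ and $j=O(\log r)=O(r)$. □

Thus for a fixed $\sigma$ the numbers $N$ and $K$ of Theorem 4.1 are polynomial in $d$, $n$, and $r$.

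## 7 The cost of the dual problem

In this section $T$ is factor-Gaussian, $L:=d/r$, and Algorithm 4.1 is applied to the merged train. We consider two kinds of noise of level $\epsilon$.

- *Worst-case noise* is any $E$ with $\|E\|_F\le\epsilon\|T\|_F$. An algorithm must succeed for every rule that chooses $E$ given $T$.
- *White noise* is independent of $T$ and has independent centered normal entries of variance $\epsilon^2/r=\epsilon^2\,\mathbb E\,T(z)^2$.

Probabilities refer to $T$, $E$, and the choices of the algorithm.

### 7.1 The threshold

**Theorem 7.1.** *Let $n\ge2$, $r\to\infty$, and $L/\log(dnr)\to\infty$. Fix $\beta>0$ and $\delta\in(0,1]$, and let $\epsilon=e^{-\beta L/2}$. Define*

$$a:=(1-\sqrt\beta)_+^2\ \text{ for worst-case noise},\qquad a:=\tfrac14(1-\beta)_+^2\ \text{ for white noise}.$$

*(i) For a suitable $Q$, Algorithm 4.1 achieves $\|A-X\|_F\le(1+\delta)\|E\|_F$ with probability at least $0.9$ at the cost $e^{(a+o(1))L}$. If $\beta>1$, then $Q=10$ suffices, and the cost is polynomial in $d$, $n$, and $r$.*

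*(ii) If $\beta<1$, then every algorithm that achieves $\|X-T\|_F<\|T\|_F$ with probability at least $0.9$ reads at least $e^{(a-o(1))L}$ entries.*

*(iii) Let $1\le\kappa=e^{o(L)}$. Under worst-case noise and for every $\beta>0$, every non-adaptive algorithm that achieves $\|X-T\|_F\le\kappa\epsilon\|T\|_F$ with probability at least $0.9$ reads at least $e^{(1-o(1))L}$ entries.*

### 7.2 The distribution of the entries

Write $t(z):=rT(z)^2$. By orthogonal invariance, $t(z)$ is distributed as

$$\xi_1\cdots\xi_{d-1}\,\chi^2_1, \tag{7.1}$$

where the factors are independent and every $\xi_k$ is distributed as $\chi_r^2/r$. Put

$$M(s):=n^{-d}\sum_zt(z)^s,\qquad\phi(s):=s^2-s.$$

For $0\le s\le1$ we have $\mathbb E\,\xi_k^s=1+\phi(s)/r+O(r^{-2})$. Hence $\mathbb E\,M(s)=\mathbb E\,t(z)^s=e^{(\phi(s)+o(1))L}$.

The entries of $T$ are strongly dependent. The next lemma, proved in Appendix A.2, shows that a single sample of $T$ still has these moments. Hereafter we assume the regime of Theorem 7.1, and $o(1)$ terms tend to zero in probability.

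**Lemma 7.1.** *For every fixed $s\in[0,1]$ we have $M(s)=e^{(\phi(s)+o(1))L}$. In particular $M(1)=e^{o(L)}$.*

**Lemma 7.2.** *Fix $0<s<1$ and $0<\zeta<\min\{s,1-s\}$. The set*

$$\mathcal B_{s,\zeta}:=\{z:\ |\log t(z)-(2s-1)L|\le2\zeta L\}$$

*has density at least $e^{-(s^2+2\zeta+o(1))L}$.*

*Proof.* Let $x:=2s-1$, so that $\phi(s\pm\zeta)=\phi(s)\pm\zeta x+\zeta^2$. The entries above the indicated range contribute to $M(s)$ at most $M(s+\zeta)e^{-\zeta(x+2\zeta)L}$. Those below it contribute at most $M(s-\zeta)e^{\zeta(x-2\zeta)L}$. Both bounds equal $e^{(\phi(s)-\zeta^2+o(1))L}$.

So $\mathcal B_{s,\zeta}$ contributes at least half of $M(s)$, with probability tending to 1. On this set $t^s\le e^{(sx+2\zeta)L}$, and $\phi(s)-sx=-s^2$. □

**Lemma 7.3.** *For every fixed $\beta>0$,*

$$p_T(e^{-\beta L/2})=\exp\big(-((1-\sqrt\beta)_+^2+o(1))L\big).$$

*If $\beta>1$, then $p_T(e^{-\beta L/2})\ge1/2$ with probability tending to 1.*

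*Proof.* Let $\beta<1$. First fix $0<s<1-\sqrt\beta$, and put $x:=2s-1$ and $S:=\{z:t(z)>e^{xL}\}$. The density of $S$ is at most $M(s)e^{-sxL}=e^{-(s^2+o(1))L}$. Moreover

$$n^{-d}\sum_{z\notin S}t(z)\le M(s)e^{(1-s)xL}=e^{-((1-s)^2+o(1))L}<e^{-\beta L}M(1)$$

with probability tending to 1. Let $s$ increase to $1-\sqrt\beta$ and obtain the upper bound.

Next fix $1-\sqrt\beta<s<1$ and a small $\zeta$ with $(1-s)^2+4\zeta<\beta$. If a set $S$ has less than half the density of $\mathcal B_{s,\zeta}$, then by Lemma 7.2

$$n^{-d}\sum_{z\notin S}t(z)\ge e^{(-s^2-2\zeta+2s-1-2\zeta+o(1))L}=e^{-((1-s)^2+4\zeta+o(1))L}>e^{-\beta L}M(1).$$

Let $\zeta\to0$, let $s$ decrease to $1-\sqrt\beta$, and obtain the lower bound. The formula for $\beta\ge1$ follows by monotonicity.

Finally let $1<\beta'<\beta$. By (7.1), $\log t(z)$ has mean $-L+o(L)$ and variance $O(L)$. So with probability tending to 1 at least $3/4$ of the entries satisfy $t(z)\ge e^{-\beta'L}$. Outside of any set of density below $1/2$ we then have $n^{-d}\sum t(z)\ge e^{-\beta'L}/4>e^{-\beta L}M(1)$. □

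### 7.3 Proof of Theorem 7.1

(i) By Theorem 6.1, with probability 0.99 the train is regular and $K$ is polynomial, hence $K=e^{o(L)}$. For worst-case noise combine Theorem 4.1 with Lemma 7.3 and the monotonicity of $p_T$.

White noise satisfies $\|E\|_F/\|T\|_F=e^{-(\beta+o(1))L/2}$, because $M(1)=e^{o(L)}$. So the same argument covers $\beta\ge1$. For $\beta<1$ take a small $\zeta$ and $s:=(1-\beta)/2+2\zeta$. On $\mathcal B_{s,\zeta}$ we have $t(z)\ge\epsilon^2e^{2\zeta L}$.

Since $\mathbb E\,\nu(z)^2\le DN^3\epsilon^2/r$, an anchor of this set fails to be $10^{-5}$-good with conditional probability at most $K^2\epsilon^2/t(z)=o(1)$. So half of these anchors are good, with probability tending to 1. Apply Lemma 7.2 and Theorem 4.1, and let $\zeta\to0$.

(ii) For worst-case noise apply Theorem 5.1(i) and Lemma 7.3.

For white noise we may assume that the algorithm reads no entry twice. Couple its run on $T+E$ with a run on pure noise that is independent of $T$. As long as the runs agree, they ask for the same entry $z$. The two answers can be made equal except with probability $\min\{1,\sqrt{t(z)}/\epsilon\}$. This is at most $(t(z)/\epsilon^2)^s$ for $s:=(1-\beta)/2<1/2$.

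The positions read in the second run are independent of $T$. So if the algorithm reads $Q$ entries, then the runs differ with probability at most

$$Q\,\epsilon^{-2s}\,\mathbb E\,t(z)^s=Q\,e^{-((1-\beta)^2/4+o(1))L}.$$

The output of the second run is independent of $T$. By the symmetry $T\mapsto-T$ it succeeds with probability at most $1/2$.

(iii) Apply Theorem 5.1(ii). We pass from $T$ to $(1+\eta)T$ by scaling the $nr$ Gaussian entries of the rows $e_1^TG_1(i)$. By Pinsker's inequality the two laws are within $\eta\sqrt{nr}=o(1)$ in total variation. The noise $E'$ is given by an admissible rule applied to $(1+\eta)T$. So the two success probabilities sum to at least $1.8-o(1)$.

By monotonicity and Lemma 7.3 applied with arbitrarily small $\beta$, we have $p_T(1/(4\kappa))\le e^{-(1-o(1))L}$. The claim follows. □

### 7.4 Polynomial cost for all sizes

**Corollary 7.1.** *Let $n,r\ge2$, $0<\delta\le1$, and $\epsilon\le\delta\,(dnr)^{-C}e^{-Cd/r}$. For a factor-Gaussian train and worst-case noise of level $\epsilon$, one can achieve $\|A-X\|_F\le(1+\delta)\|E\|_F$ with probability at least $0.9$ at a cost polynomial in $d$, $n$, $r$, and $1/\delta$.*

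*Proof.* We have $\mathbb E\log\xi_k\ge-2/r$, $\mathbb E\log\chi_1^2\ge-2$, and $(\log t)_+\le t$. Hence $\mathbb E(-\log t(z))_+\le2L+3$. By Markov's inequality, with probability 0.98 we have $M(1)\le100$ and at least $3/4$ of the entries satisfy $\log t(z)\ge-400(2L+3)$. Then $p_T(K\epsilon)\ge1/2$ for a sufficiently large $C$. Apply Theorems 6.1 and 4.1 with $Q=10$. □

In particular, inverse polynomial noise is tolerated at polynomial cost whenever $d=O(r\log(dnr))$.

## Appendix

## A Background for random matrix computations

### A.1 Norms, nets, and small balls

**Theorem A.1.** *(i) [DS01]. If an $r\times r$ matrix $G$ has independent standard normal entries, then $\mathbb P\{\|G\|>2\sqrt r+t\}\le e^{-t^2/2}$ for $t\ge0$.*

*(ii) [S82]. There is $C_0\ge1$ such that, for $0<\eta\le1$, the orthogonal projections of rank $m$ in $\mathbb R^r$ have an $\eta$-net in the spectral norm with at most $(C_0/\eta)^{m(r-m)}$ elements.*

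**Lemma A.1.** *If a $p\times q$ matrix $G$ has independent normal entries of variance $\sigma^2/r$ and arbitrary means, then*

$$\mathbb P\{\|G\|\le3\eta\}\le(5\eta/\sigma)^{pq}e^{rp/2}.$$

*Proof.* Let $pq>0$. The event implies $\|G\|_F^2\le9\eta^2\min\{p,q\}$. The density of $G$ is at most $(r/(2\pi\sigma^2))^{pq/2}$, and the unit ball of $\mathbb R^m$ has volume at most $(2\pi e/m)^{m/2}$. So the probability is at most

$$\Big(\frac{9e\eta^2r}{\sigma^2\max\{p,q\}}\Big)^{pq/2}.$$

Now use $9e<25$ and $y\le e^y$ for $y=r/\max\{p,q\}$. □

### A.2 Proof of Lemma 7.1

Let $r\ge5$, let $\xi$ be distributed as $\chi_r^2/r$, and put $m_s:=\mathbb E\,\xi^s$. For a prefix $a=(i_1,\dots,i_k)$ write

$$l_a:=e_1^TG_1(i_1)\cdots G_k(i_k),\qquad\hat l_a:=l_a/\|l_a\|.$$

Define

$$Z_k:=n^{-k}\sum_a\|l_a\|^{2s},\qquad w_a:=\frac{\|l_a\|^{2s}}{n^kZ_k},\qquad\rho_k:=\sum_aw_a\hat l_a^T\hat l_a.$$

Then $Z_0=1$ and $\mathrm{tr}\,\rho_k=1$.

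Condition on the first $k$ cores. Every $\xi_{a,i}:=\|\hat l_aG_{k+1}(i)\|^2$ is distributed as $\xi$. Let $\langle\cdot\rangle$ denote the average over $(a,i)$ with the weights $w_a/n$. Then

$$R:=Z_{k+1}/Z_k=\langle\xi^s\rangle.$$

*The matrices $\rho_k$ have small norms.* Put $\rho':=\frac1n\mathcal E_{G_{k+1}}(\rho_k)$. In the trace norm, $R\rho_{k+1}$ lies within $\langle|\xi^s-\xi|\rangle$ of $\rho'$ and within $|R-1|\le\langle|\xi^s-1|\rangle$ of $\rho_{k+1}$. Since $\xi^s$ lies between 1 and $\xi$, we obtain

$$\mathbb E\|\rho_{k+1}-\rho'\|_F\le\mathbb E|\xi-1|\le\sqrt{2/r}.$$

By diagonalizing $\rho_k$ we compute

$$\mathbb E\|\rho'\|_F^2=\frac1r+\frac{r+1}{nr}\|\rho_k\|_F^2\le\frac1r+0.64\,\|\rho_k\|_F^2.$$

So the unconditional expectations satisfy $\mathbb E\|\rho_{k+1}\|_F\le0.8\,\mathbb E\|\rho_k\|_F+3/\sqrt r$. Therefore

$$\mathbb E\|\rho_k\|_F^2\le\mathbb E\|\rho_k\|_F\le0.8^k+15/\sqrt r. \tag{A.1}$$

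*One step loses little.* The weighted geometric mean lies between the harmonic and arithmetic means, and this gives $|\xi^s-1-s(\xi-1)|\le(\xi-1)^2$. The variable $\langle\xi\rangle-1$ is a centered Gaussian quadratic form of variance $2\|\rho_k\|_F^2/(nr)$. Hence $\bar R:=R/m_s$ has conditional mean 1 and satisfies

$$\|\bar R-1\|_{L^4}\le C\big(\|\rho_k\|_F/\sqrt r+1/r\big).$$

By convexity $\mathbb E\,R^{-2}\le\mathbb E\,\xi^{-2s}\le C$. Use the inequality $\log y\ge(y-1)-(y-1)^2/y$ and the Cauchy–Schwarz inequality to obtain

$$\mathbb E\log\bar R\ge-C\big(\|\rho_k\|_F^2/r+1/r^2\big).$$

Sum this bound over $k$ and apply (A.1):

$$\mathbb E\log Z_{d-1}\ge(d-1)\log m_s-C\big(1+d/r^{3/2}\big).$$

*Conclusion.* Given the first $d-1$ cores, $M(s)/Z_{d-1}$ is a weighted average of variables distributed as $(\chi_1^2)^s$. By concavity its logarithm has expectation at least $-2$.

Thus $Y:=\log(M(s)/\mathbb E\,M(s))$ satisfies $\mathbb E\,Y\ge-o(L)$. Also $\mathbb E\,Y_+\le\mathbb E\,e^Y=1$. Hence $\mathbb E|Y|=o(L)$, which proves the lemma. □

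## References

[BBBKV00] A. Beimel, F. Bergadano, N. H. Bshouty, E. Kushilevitz, S. Varricchio, Learning Functions Represented as Multiplicity Automata, *J. ACM*, **47**, 506–530, 2000.

[BGCP13] T. Baumgratz, D. Gross, M. Cramer, M. B. Plenio, Scalable Reconstruction of Density Matrices, *Phys. Rev. Lett.*, **111**, 020401, 2013.

[BRMR24] V. Bharadwaj, B. T. Rakhshan, O. A. Malik, G. Rabusseau, Efficient Leverage Score Sampling for Tensor Train Decomposition, *NeurIPS*, 2024.

[CLX22] J.-F. Cai, J. Li, D. Xia, Provable Tensor-Train Format Tensor Completion by Riemannian Optimization, *J. Machine Learning Research*, **23**, 2022.

[CSY03] F. Comets, T. Shiga, N. Yoshida, Directed Polymers in a Random Environment: Path Localization and Strong Disorder, *Bernoulli*, **9**, 705–723, 2003.

[DMM08] P. Drineas, M. W. Mahoney, S. Muthukrishnan, Relative-error CUR Matrix Decompositions, *SIAM J. Matrix Anal. Appl.*, **30**, 844–881, 2008.

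[DS01] K. R. Davidson, S. J. Szarek, Local Operator Theory, Random Matrices, and Banach Spaces, in *Handbook of the Geometry of Banach Spaces*, Vol. 1, North Holland, 2001.

[FV12] A. J. Ferris, G. Vidal, Perfect Sampling with Unitary Tensor Networks, *Phys. Rev. B*, **85**, 165146, 2012.

[HN20] B. Hanin, M. Nica, Products of Many Large Random Matrices and Gradients in Deep Neural Networks, *Comm. Math. Phys.*, **376**, 287–322, 2020.

[HRS12] S. Holtz, T. Rohwedder, R. Schneider, On Manifolds of Tensors of Fixed TT-rank, *Numer. Math.*, **120**, 701–731, 2012.

[JC24] Y. Jia, Á. Capel, A Generic Quantum Wielandt's Inequality, *Quantum*, **8**, 2024.

[LDT25] G. Lami, J. De Nardis, X. Turkeshi, Anticoncentration and State Design of Random Tensor Networks, *Phys. Rev. Lett.*, **134**, 010401, 2025.

[LP22] C. Lancien, D. Pérez-García, Correlation Length in Random MPS and PEPS, *Ann. Henri Poincaré*, **23**, 141–222, 2022.

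[O11] I. V. Oseledets, Tensor-Train Decomposition, *SIAM J. Sci. Comput.*, **33**, 2295–2317, 2011.

[O19] A. I. Osinsky, Tensor Trains Approximation Estimates in the Chebyshev Norm, *Comput. Math. Math. Phys.*, **59**, 201–206, 2019.

[OT10] I. Oseledets, E. Tyrtyshnikov, TT-cross Approximation for Multidimensional Arrays, *Linear Algebra Appl.*, **432**, 70–88, 2010.

[PLSZ19] V. Y. Pan, Q. Luan, J. Svadlenka, L. Zhao, CUR Low Rank Approximation of a Matrix at Sub-linear Cost, preprint, 2019.

[PVWC07] D. Pérez-García, F. Verstraete, M. M. Wolf, J. I. Cirac, Matrix Product State Representations, *Quantum Inf. Comput.*, **7**, 401–430, 2007.

[QLGTWZ22] Z. Qin, A. Lidiak, Z. Gong, G. Tang, M. B. Wakin, Z. Zhu, Error Analysis of Tensor-Train Cross Approximation, *NeurIPS*, 2022.

[R24] M. Reineke, Dimension Expanders via Quiver Representations, *J. Combinatorial Algebra*, **8**, 2024.

[S82] S. J. Szarek, Nets of Grassmann Manifold and Orthogonal Group, in *Proc. Research Workshop on Banach Space Theory*, 169–185, University of Iowa, 1982.

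[S14] D. V. Savostyanov, Quasioptimality of Maximum-volume Cross Interpolation of Tensors, *Linear Algebra Appl.*, **458**, 217–244, 2014.

[SSE26] S. Shin, R. Sweke, J. Eisert, Learning Quantum Functions Using Tensor Cross Interpolation, arXiv:2611.35116, 2026.

[T19] E. Tang, A Quantum-inspired Classical Algorithm for Recommendation Systems, *Proc. 51st ACM STOC*, 217–228, 2019.
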